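\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\lang}{\mathsf{L}}
\newcommand{\im}{\mathsf{Im}}
\newcommand{\pre}{\mathsf{Pre}}
\newcommand{\col}{\mathsf{col}}
\newcommand{\win}{\mathsf{Win}}
\newcommand{\Lo}{\mathit{Lo}}
\newcommand{\Hi}{\mathit{Hi}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\lend}{{\vdash}}
\newcommand{\rend}{{\dashv}}

\begin{document}

\title{Up to the Number of Residuals, Two-Way Determinization Is Polynomial for
Limit-Deterministic B\"uchi Automata and Single Exponential for LTL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
Deterministic parity automata can need factorially many states for a
limit-deterministic B\"uchi automaton (LDBA), and doubly exponentially many for
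an LTL formula. We ask which part of this memory is still needed if the
automaton may reread its input. Let $R$ be the number of residuals of the
language. We show that every LDBA with $n$ states has an equivalent two-way
deterministic parity automaton with $\Oh(R\cdot n^4)$ states, and that every LTL
formula of size $n$ has one with $R\cdot2^{\Oh(n)}$ states. The second result is
a case of the bound $R\cdot(k+1)^{\Oh(n)}$ for alternating parity automata with
$n$ states and $k$ colors. For prefix-independent languages, where $R=1$, the
translations from LDBA and LTL are thus polynomial and single exponential, while
the one-way worst cases remain factorial and double exponential. The factor $R$
cannot be replaced by $R^{1-\varepsilon}$, and the exponential factors are
optimal up to the constant in the exponent.
\end{abstract}

\section{Introduction}

A B\"uchi automaton is limit-deterministic (an LDBA) if it has no choices left
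once it has taken an accepting transition. Such automata come from probabilistic
verification \cite{Var85,CY95}, and can be constructed directly from LTL
\cite{SEJK16}. Esparza, K\v{r}et\'insk\'y, Raskin and Sickert \cite{EKRS17} made
them a route to deterministic parity automata (DPA). Their DPA keeps the runs in
the deterministic part of the LDBA in a list sorted by age; see \cite{HSD18} for
a similar construction and \cite{LP26} for an application to LTL with past. The
list costs $2^{\Oh(n\log n)}$ states for an LDBA of size $n$ and, after pruning,
$2^{2^{\Oh(n)}}$ states for a formula of size $n$. Both bounds are optimal.

Two kinds of information are stored in such a DPA. The set of current states
determines the \emph{residual}, that is, which continuations are to be accepted.
The order has no influence on the residual, and serves only to produce colors.
The second kind alone can cause the full blowup: the worst cases stay factorial
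and double exponential for prefix-independent languages, such as fairness
conditions, which have a single residual. But the age of a run is a fact about
the input read so far. Does it have to be stored, or can it be looked up?

In this paper we show that it can be looked up, at polynomial cost. Our target
is the two-way deterministic parity automaton (2DPA), which may move its head in
both directions but cannot write. We translate an LDBA with $n$ states and $R$
residuals into a 2DPA with $\Oh(R\cdot n^4)$ states. The difficulty is that a
finite automaton which walks back forgets where it came from, and that on an
infinite word it cannot keep restarting from the beginning. We let it walk along
the lifetime of a run that has just merged into an older one. Both ends of this
interval can be recognized, and the factor of the input between them determines
a suitable color.

In the second part we turn to LTL. Here the polynomial translation does not
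help, because the LDBA can already be double exponential. However, our
construction also applies to transition systems that are deterministic from
right to left. We give such a system, of single exponential size, for every
alternating parity automaton, and show how to recover the winner of the
acceptance game from finite factors of the input. The results are as follows,
where $k$ is the number of colors.
\begin{center}
\begin{tabular}{l@{\quad}|@{\quad}c@{\quad}|@{\quad}c@{\quad}c}
 & all languages & \multicolumn{2}{c}{prefix-independent languages}\\
source of size $n$ & 2DPA & 2DPA & DPA\\ \hline
LDBA & $\Oh(R\cdot n^4)$ & $\Oh(n^4)$ & $2^{\Theta(n\log n)}$\rule{0pt}{2.8ex}\\
LTL & $R\cdot2^{\Oh(n)}$ & $2^{\Theta(n)}$ & $2^{2^{\Theta(n)}}$\\
alternating parity & $R\cdot(k+1)^{\Oh(n)}$ & $(k+1)^{\Theta(n)}$ for $k\geq5$ &
\end{tabular}
\end{center}
The residual, in contrast, cannot always be looked up. We give LDBAs with
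exponentially many residuals, and formulas with doubly exponentially many, whose
2DPAs need at least $R-2$ states. In all our lower bounds the alphabet grows
with $n$.

Two-way automata on infinite words were studied by P\'ecuchet \cite{Pec85}, and
the cost of making them one-way in, for example, \cite{PV03}. We know of no
earlier bound on two-way determinization in terms of residuals. Several of our
tools are known. Hopcroft and Ullman \cite{HU67} used merging runs to return to
a position, and Sipser \cite{Sip80} traversed trees of predecessors without a
stack. Closest to our work is the tree-outline construction of Dartois,
Fournier, Jecker and Lhote \cite{DFJL17}, in which two synchronized tokens walk
around a tree of runs. It was extended to infinite words in \cite{DGGGK24},
where it makes a deterministic parity transducer reversible. Our
Lemma~\ref{lem:navigate} is an adaptation of it. Measuring a factor by the size
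of its image is related to Colcombet's use of Green's relations for one-way
determinization \cite{Col11}.

\paragraph{{\bf Structure of the paper}}
Section~2 fixes notation. Section~3 presents the construction and applies it to
LDBAs. Section~4 treats alternating automata and LTL, and Section~5 concludes.
The longer proofs are in the appendices.

\section{Preliminaries}

\paragraph{{\bf Words and residuals}}
For $w\in\Sigma^\omega$ we write $w[i,j)$ for $w(i)\dots w(j-1)$, and
$w[i,\infty)$ for the suffix from $i$. The \emph{residuals} of
$L\subseteq\Sigma^\omega$ are the languages $u^{-1}L=\{z\mid uz\in L\}$ with
$u\in\Sigma^*$. Their number is denoted by $R$. If $R=1$, then $L$ is
\emph{prefix-independent}.

\paragraph{{\bf B\"uchi automata}}
A nondeterministic B\"uchi automaton (NBA) $A=(Q,q_0,\Sigma,\delta,\alpha)$ has
a total transition relation $\delta$ and accepting transitions
$\alpha\subseteq\delta$. A run is accepting if it uses $\alpha$ infinitely
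often. We write $\lang(q)$ for the language accepted from $q$, and
$\lang(A)=\lang(q_0)$. The automaton is an LDBA if there is a set
$Q_d\subseteq Q$ such that all accepting transitions start in $Q_d$, and every
$q\in Q_d$ has, for every letter $\sigma$, exactly one successor
$\delta(q,\sigma)$, which lies in $Q_d$. We assume $Q_d\neq\emptyset$.

\paragraph{{\bf Two-way parity automata}}
A 2DPA has a finite set $S$ of states, an initial state, and a transition
function $S\times(\Sigma\cup\{\lend\})\to S\times\{-1,0,+1\}$ that never moves
left from $\lend$. Each transition carries a positive integer, its
\emph{color}. The run on $w$ starts on the first cell of the tape $\lend w$, and
accepts if the least color that occurs infinitely often is even. A DPA is a 2DPA
that always moves right. A 2DFA is a two-way deterministic automaton on finite
tapes $\lend v\rend$.

A run \emph{loops} if it repeats a configuration; otherwise its head tends to
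infinity. A looping run reads only a finite prefix. In particular, no run loops
if the language is prefix-independent and different from $\emptyset$ and
$\Sigma^\omega$. The 2DPAs we construct never loop, and our lower bounds also
hold under the convention that looping runs reject.

We describe two-way automata as programs. A program is located at a \emph{level}
$t$, the boundary between $w(t-1)$ and $w(t)$. In one step it inspects one of
the two adjacent cells, updates its memory, and changes the level by at most
one. If the memory takes $m$ values, this yields an automaton with $\Oh(m)$
states, independently of the alphabet.

\section{From LDBA to 2DPA}

\subsection{Run forests and their windows}

\paragraph{{\bf Run forest}}
A \emph{system} consists of a totally ordered set $P$ of $N$ states, a map
$f_\sigma:P\to P$ for each letter $\sigma$, and a direction, \emph{forward} or
\emph{backward}. We require a state $\bot$ that is in the image of no
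$f_\sigma$. For $v=\sigma_1\dots\sigma_r$ let
$f_v=f_{\sigma_r}\circ\dots\circ f_{\sigma_1}$ in a forward system and
$f_v=f_{\sigma_1}\circ\dots\circ f_{\sigma_r}$ in a backward one, and let
$\im(v)=f_v(P)$.

The \emph{run forest} on $w$ has the vertices $(p,t)\in P\times\nat$, where $p$
is the state and $t$ the level of the vertex.
\begin{itemize}
\item In a forward system, the parent of $(p,t)$ is $(f_{w(t)}(p),t+1)$.
\item In a backward system, the parent of $(p,t+1)$ is $(f_{w(t)}(p),t)$.
\end{itemize}
A \emph{ray} is a path with one vertex on each level from some level on. The
\emph{height} $h(x)\in\nat\cup\{\infty\}$ of a vertex $x$ is the supremum of the
distances to its descendants. In a forward system all heights are finite.

\paragraph{{\bf Threads}}
The \emph{heir} of a vertex with children is its child of greatest height; ties
go to the greatest state. We delete the edges that join a vertex to a child
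other than its heir. The remaining components are paths, called \emph{threads}.
A thread has one vertex on each level of an interval, and we say that it
\emph{starts} at the least of these levels and \emph{ends} at the greatest. The
thread of $x$ contains a descending path of length $h(x)$ from $x$. For
$h(x)=\infty$ this holds because vertices have finitely many children.

In a forward system, the heir is the oldest of the runs that merge in a vertex,
as in \cite{EKRS17}. Unlike there, all states are present on all levels, whether
reachable or not. This is what makes the forest depend on the input only
locally.

\begin{lemma}\label{lem:threads}
There are at most $N$ infinite threads, and every sufficiently large level meets
a finite thread. Every ray eventually follows an infinite thread.
\end{lemma}
\begin{proof}
Infinite threads are disjoint and meet all large levels, so there are at most
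$N$ of them. Each $(\bot,t)$ is a leaf, and a thread contains at most one leaf.
So almost all of these vertices lie on finite threads.

In a forward system, the thread of a vertex $x$ of level $t$ starts at level
$t-h(x)$. This number does not increase along a ray. Hence a ray meets finitely
many threads, and one of them is infinite. The ray never leaves it, since it
contains the parent of each of its vertices. In a backward system, all vertices
of a ray have infinite height, and so lie on infinite threads. The ray changes
its thread only where an infinite thread starts. \qed
\end{proof}

\paragraph{{\bf Windows}}
Let $\ell$ be the number of infinite threads, and let $I_t$ be the set of their
states at level $t$. The \emph{target level} of a factor $w[i,j)$ is $j$ in a
forward system and $i$ in a backward one. The factor is \emph{exact} if
$\im(w[i,j))=I_t$ for its target level $t$. So an exact factor, although finite,
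reveals which states lie on infinite threads.

The \emph{window} of a finite thread with levels $i,\dots,j-1$ is $w[i,j)$, and
its \emph{rank} is $|\im(w[i,j))|$. No automaton can tell whether a given window
is exact, but the next lemma lets the parity condition select the exact ones.

\begin{lemma}\label{lem:rank}
All but finitely many finite threads have either rank greater than $\ell$, or
rank $\ell$ and an exact window. Infinitely many have rank $\ell$.
\end{lemma}
\begin{proof}
A state belongs to $\im(w[i,j))$ iff its vertex on the target level has height
at least $j-i$, that is, iff the thread of this vertex meets both levels $i$ and
$j$. Let $t_0$ be a level by which all infinite threads have started. Only
finitely many threads start before $t_0$. For every other finite thread, the
image of its window contains the $\ell$ states of the infinite threads at the
target level. This proves the first claim.

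Now let $t$ be so large that it meets a finite thread, but none that starts
before $t_0$. Among the finite threads that meet $t$, take one that ends last,
and let $w[i,j)$ be its window. A thread that meets $i$ and $j$ also meets $t$
and outlasts the chosen one, so it is infinite. Thus the chosen thread has rank
$\ell$. As $t$ can be arbitrarily large, there are infinitely many such
threads. \qed
\end{proof}

\paragraph{{\bf Judges}}
Fix a system and a language $L$ with finitely many residuals. A family of
\emph{judges} for $L$ assigns to each residual $\rho$ an always halting 2DFA
$M_\rho$, with the following property. For every $w$ there is a level $t_0$ such
that, whenever $t_0\leq i<j$ and $w[i,j)$ is exact,
\[
M_\rho\text{ accepts }w[i,j)\iff w\in L,\qquad\text{where }\rho=w[0,j)^{-1}L .
\]
On other factors the answer of a judge is arbitrary.

\subsection{Construction of the 2DPA}

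We need two subroutines. The first one moves along a thread. Its proof is in
Appendix~\ref{app:navigate}.

\begin{lemma}\label{lem:navigate}
There are programs with $\Oh(N^2)$ memory values which, started at level $t$
with a state $p$ such that $x=(p,t)$ has finite height, do the following.
\begin{enumerate}
\item Decide whether $x$ is the heir of a vertex, and stop at level $t$ with
state $p$.
\item If $x$ is not a leaf, stop at the level of its heir with the state of the
heir.
\end{enumerate}
\end{lemma}

The second one is Sipser's traversal \cite{Sip80}. Define the forest of a finite
word $v\neq\varepsilon$ as above, on the levels $0,\dots,|v|$.

\begin{lemma}\label{lem:image}
For every $Y\subseteq P$ there is a program with $\Oh(N)$ memory values which,
started at the target level of $\lend v\rend$ with a state $p$, decides whether
$p\in f_v(Y)$, and stops at the same level with state $p$.
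\end{lemma}
\begin{proof}
Traverse the tree rooted at $p$ depth first, and note whether it has a vertex
with a state of $Y$ at the opposite end of the word. The first child, the next
sibling and the parent of a vertex can each be computed from one letter. So the
program stores only the current state and a few bits. The root is recognized by
the endmarker. \qed
\end{proof}

Given judges for $L$ with at most $m$ states each, we define a 2DPA $B$.

\paragraph{{\bf Rounds}}
The automaton works in rounds $j=1,2,\dots$. In round $j$ it stores the residual
$\rho=w[0,j)^{-1}L$, obtained from the previous one and the letter $w(j-1)$. It
goes through the states $p\in P$ in order, and tests whether a thread ends in
$(p,j-1)$. In a forward system this means that the vertex is not an heir, which
Lemma~\ref{lem:navigate} decides. In a backward system it means that the vertex
is a leaf, which can be read off $w(j-1)$.

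\paragraph{{\bf Reading a window}}
If a thread ends there, $B$ simulates the following 2DFA on its window $v$: run
$M_\rho$, keep the answer, and then count the elements of $\im(v)$ with
Lemma~\ref{lem:image}. This 2DFA has $\Oh(m+N^2)$ states.

When the simulated head is on the letter $w(t)$, the automaton $B$ is at level
$t$ and stores the state of the thread at that level. To move in the direction
of the children, it computes the heir. To move in the direction of the parent,
it first checks that the current vertex is an heir. If the vertex is a leaf in
the first case, or not an heir in the second, the simulated head has reached an
endmarker. Then $B$ stays where it is and sets a flag. Lemma~\ref{lem:navigate}
applies because all vertices of a finite thread have finite height.

When the simulation halts, $B$ follows the thread to its end. This restores both
the level $j-1$ and the state $p$, and the round continues.

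\paragraph{{\bf Coloring}}
After a simulation that has computed the rank $r$, the automaton emits the color
$2r$ if the judge has accepted, and $2r+1$ otherwise. All other transitions have
color $2N+1$.

\begin{theorem}\label{thm:windows}
Suppose that $L$ has $R$ residuals, and has judges with at most $m$ states for a
forward or backward system with $N$ states. Then $L$ is recognized by a 2DPA
with $\Oh(R\cdot N^2\cdot(m+N^2))$ states and at most $2N$ colors.
\end{theorem}
\begin{proof}
The memory of $B$ consists of the residual, the state of the simulated 2DFA, and
the memory of Lemma~\ref{lem:navigate}, which includes the current state of the
thread. Every round terminates, and every finite thread is processed once.
Finitely many threads start before any given level. So by Lemma~\ref{lem:rank},
with finitely many exceptions, a thread either has rank greater than $\ell$ and
yields a color greater than $2\ell+1$, or has rank $\ell$ and is judged
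correctly. The second case occurs infinitely often. Hence the least color seen
infinitely often is $2\ell$ if $w\in L$, and $2\ell+1$ otherwise. \qed
\end{proof}

\paragraph{{\bf Judges for an LDBA}}
Let $A$ be an LDBA. We use the forward system with states
$(Q_d\times\{0,1\})\cup\{\bot\}$ and
\[
f_\sigma(q,e)=
\begin{cases}
(\delta(q,\sigma),0)&\text{if }(q,\sigma,\delta(q,\sigma))\in\alpha,\\
(\delta(q,\sigma),e)&\text{otherwise.}
\end{cases}
\]
The state $\bot$ is mapped like some fixed other state. So each run has two
copies, which merge at its next accepting transition. The judge $M_\rho$ accepts
$v$ iff there is $q\in Q_d$ with
\[
\lang(q)\subseteq\rho,\qquad(q,0)\in\im(v),\qquad(q,1)\notin\im(v).\tag{$*$}
\]
The first condition is built into its transitions. By Lemma~\ref{lem:image},
$M_\rho$ needs $\Oh(|Q_d|)$ states.

\begin{example}
Consider an LDBA for ``finitely many $b$'' over $\{a,b\}$ with $Q_d=\{q,q'\}$,
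where $q$ has an accepting $a$-loop and moves on $b$ to the rejecting sink $q'$.
A window that contains $b$ has the image $\{(q',0),(q',1)\}$ and receives
color~$5$. Any other window has the image $\{(q,0),(q',0),(q',1)\}$. It satisfies
$(*)$ and receives color~$6$.
\end{example}

\begin{theorem}\label{thm:ldba}
Every LDBA with $|Q_d|=n$ whose language has $R$ residuals has an equivalent
2DPA with $\Oh(R\cdot n^4)$ states and $\Oh(n)$ colors.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:windows} it suffices to show that the $M_\rho$ are judges.
Fix $w$. Let $\pi$ be a run inside $Q_d$ on a suffix of $w$, indexed by levels.
We claim that for all large $t$,
\[
(\pi(t),0)\in I_t,\qquad\text{and}\qquad(\pi(t),1)\in I_t\iff\pi\text{ is not accepting.}
\]
The states $(\pi(t),0)$ form a ray. If $\pi$ is not accepting, so do the states
$(\pi(t),1)$ from some level on. By Lemma~\ref{lem:threads} these rays
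eventually follow infinite threads. Conversely, the bit changes at most once
along an infinite thread. If $t$ is beyond all these changes and
$(\pi(t),1)\in I_t$, then a thread follows $\pi$ with bit $1$ forever, and $\pi$
is not accepting.

Choose $t_0$ such that the claim holds from $t_0$ on for the finitely many runs
underlying the infinite threads and, if $w\in\lang(A)$, for the tail of one
accepting run $\pi^*$ of $A$. Let $v=w[i,j)$ be exact with $i\geq t_0$, so that
$\im(v)=I_j$, and let $\rho=w[0,j)^{-1}\lang(A)$. If $w\in\lang(A)$, then
$q=\pi^*(j)$ satisfies $(*)$. If some $q$ satisfies $(*)$, then $(q,0)$ lies on
an infinite thread, whose underlying run is accepting by the claim. Hence
$w[j,\infty)\in\lang(q)\subseteq\rho$, and $w\in\lang(A)$. \qed
\end{proof}

\subsection{Complexity Analysis}

\subsubsection{Upper bound}
The residual is determined by the set of reachable states. This gives:

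\begin{corollary}\label{cor:ldba}
Every LDBA with $n$ states has an equivalent 2DPA with $\Oh(2^n\cdot n^4)$
states, and one with $\Oh(n^4)$ states if its language is prefix-independent.
\end{corollary}

For one-way automata, prefix-independence does not remove the factorial. Over
the letters $a_1,b_1,\dots,a_n,b_n$, consider the Rabin condition ``for some
$i$, the letter $a_i$ occurs finitely often and $b_i$ infinitely often''. It has
an LDBA with $n+2$ states. The Zielonka tree of this condition has $n!$ leaves,
since a branch removes $a_i$ and then $b_i$ for one index after another, in any
order. A DPA for a Muller condition has at least as many states as the Zielonka
tree has leaves \cite{CCF21}.

\subsubsection{Lower bound}
A 2DPA that does not loop must eventually stop consulting any given prefix.
Whatever still matters about the prefix then has to be in its state.

\begin{lemma}\label{lem:residuals}
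Let $\Gamma\subseteq\Sigma$ and $u_1,\dots,u_r\in\Sigma^*$. Suppose that the
languages $K_i=(u_i^{-1}L)\cap\Gamma^\omega$ are pairwise distinct,
prefix-independent over $\Gamma$, and different from $\emptyset$ and
$\Gamma^\omega$. Then every 2DPA for $L$ has at least $r$ states.
\end{lemma}
\begin{proof}
No run on a word of $u_i\Gamma^\omega$ loops. Otherwise all words of some set
$u_iv\Gamma^\omega$ with $v\in\Gamma^*$ would get the same verdict, although
$v^{-1}K_i=K_i$. So for $v\in\Gamma^*$ the head eventually leaves $\lend u_iv$
to the right. Let $s_i(v)$ be the state when it first does so, and $c_i(v)$ the
number of steps spent in $\lend u_i$ until then. The number $c_i(v)$ does not
decrease when $v$ is extended, and it is at most $|S|\cdot(|u_i|+1)$.

Choose $v$ that maximizes $\sum_ic_i(v)$. Then for all $i$ and
$z\in\Gamma^\omega$, the run on $u_ivz$ never returns to $\lend u_i$ after
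leaving $\lend u_iv$. If $s_i(v)=s_j(v)$, the runs on $u_ivz$ and $u_jvz$ take
the same transitions from that moment on. Hence $v^{-1}K_i=v^{-1}K_j$, and
$i=j$. \qed
\end{proof}

\begin{corollary}
For every $n\geq1$ there is an LDBA with $n+1$ states and $R=2^n$ residuals for
which every 2DPA has at least $R-1$ states.
\end{corollary}
\begin{proof}
Take the letters $a_i,b_i$ for $1\leq i\leq n$ and a letter $c$. All states loop
on all letters. On $a_i$ the initial state may also move to a state $q_i$, whose
$b_i$-loop is accepting. The residuals correspond to the sets of letters $a_i$
read so far. Apply Lemma~\ref{lem:residuals} with $\Gamma=\{b_1,\dots,b_n,c\}$
and one prefix for each nonempty set. \qed
\end{proof}

So the first bound of Corollary~\ref{cor:ldba} is optimal up to a polynomial
factor, and $R$ cannot be replaced by $R^{1-\varepsilon}$ in
Theorem~\ref{thm:ldba}.

It remains to see whether limit-determinism matters. For $K\subseteq\Delta^*$,
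let $L_K$ be the prefix-independent language of the words over
$\Delta\cup\{\#\}$ with infinitely many occurrences of factors in $\#K\#$. The
following is proved in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:finite}
If $K\neq\emptyset$ and $L_K$ has a 2DPA with $m$ states and $d$ colors, then
$K$ has a 2DFA with $\Oh(m^2d)$ states.
\end{proposition}

Let $K$ consist of the sequences of binary relations on $n\geq2$ points whose
product is nonempty. Then $L_K$ has an NBA with $n+2$ states. A recent preprint
\cite{Ope26} shows that every 2DFA for $K$ with $s$ states satisfies
$4(s+2)^2\geq2^{\lfloor(n-2)/31\rfloor}$. Given this result, which we use
nowhere else, $m^2d\geq2^{\Omega(n)}$, and Theorem~\ref{thm:ldba} does not extend
to NBAs.

\section{From LTL to Two-Way Parity in $R\cdot2^{\Oh(n)}$}

On finite words, an alternating automaton can be evaluated deterministically
from right to left, by storing the set of states that accept the suffix
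\cite{CKS81}. On an infinite word several sequences of sets may be consistent
with the transitions, and the right one has to be singled out. We first enlarge
this backward system so that its rays determine the right sequence. Then we show
that the same computation can be carried out on the image of an exact window.

\subsection{A backward system for alternating automata}

An \emph{alternating parity automaton} $A=(Q,q_0,\Sigma,\delta,\col)$ assigns to
each state $q$ and letter $\sigma$ a positive Boolean formula $\delta(q,\sigma)$
over $Q$ and a color $\col(q,\sigma)\in\{1,\dots,k\}$. Its acceptance game on
$w$ has the positions $V=Q\times\nat$, and the color of $(q,t)$ is
$\col(q,w(t))$. At $(q,t)$, Eve chooses a set that satisfies $\delta(q,w(t))$,
Adam chooses an element $q'$ of it, and the play moves to $(q',t+1)$. A player
who cannot move loses. Eve wins an infinite play if the least color seen
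infinitely often is even. Parity games are determined \cite{Zie98}. Let
$\win(w)$ be the set of states $q$ such that Eve wins from $(q,0)$. Then $A$
accepts $w$ iff $q_0\in\win(w)$.

A sequence of sets $(X_1,\dots,X_c)$ with $1\leq c\leq k$ is \emph{nested} if
\[
X_1\subseteq X_3\subseteq X_5\subseteq\dots\subseteq X_6\subseteq X_4\subseteq X_2 .
\]
The states of our backward system are the nested sequences of subsets of $Q$,
and a state $\bot$ that is mapped like some fixed other state. We put
$f_\sigma(X_1,\dots,X_c)=(X'_1,\dots,X'_c)$, where
\[
X'_e=\{q\mid X_{\min(e,\col(q,\sigma))}\text{ satisfies }\delta(q,\sigma)\}.
\]
The result is nested, because $(X_{\min(e,d)})_{e\leq c}$ is nested for each $d$
and the formulas are positive. For $n=|Q|$ there are $(c+1)^n$ nested sequences
of length $c$, so $N\leq(k+1)^{n+1}$. We identify sequences of length one with
sets. Then
\begin{equation}\label{eq:win}
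\win(vz)=f_v(\win(z))\qquad\text{for }v\in\Sigma^*,\ z\in\Sigma^\omega .
\end{equation}

Fix $w$. For $Z\subseteq V$, let $\pre(Z)$ be the set of positions $(q,t)$ such
that $\{q'\mid(q',t+1)\in Z\}$ satisfies $\delta(q,w(t))$. A ray that starts at
level $0$ is the same as a nested sequence $(Z_1,\dots,Z_c)$ of subsets of $V$
with
\begin{equation}\label{eq:chain}
x\in Z_e\iff x\in\pre(Z_{\min(e,\col(x))})\qquad\text{for all }x\in V,\ 1\leq e\leq c .
\end{equation}
We call such a sequence a \emph{chain}. Its \emph{value} at level $t$ is the
state of the ray at that level.

Let $\mathcal F$ be a family of nested sequences. A \emph{proper extension} of
$(X_1,\dots,X_c)$ is a nested sequence $(X_1,\dots,X_c,X)$ with $X\neq X_c$. By
downward induction on the length, call a member of $\mathcal F$ \emph{stable in}
$\mathcal F$ if none of its proper extensions is a member of $\mathcal F$ that is
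stable in $\mathcal F$. In particular, all members of length $k$ are stable. The
next proposition is a form of Zielonka's recursion \cite{Zie98}, and is proved in
Appendix~\ref{app:stable}.

\begin{proposition}\label{prop:stable}
Among the chains of length one that are stable in the family of all chains,
there is a least one under inclusion, namely the winning region of Eve.
\end{proposition}

Stability makes no reference to the game, and so it can be read off a single
level.

\begin{lemma}\label{lem:level}
For all large $t$, the set $\win(w[t,\infty))$ is the least sequence of length
one that is stable in $I_t$.
\end{lemma}
\begin{proof}
Every infinite thread extends to a chain by following parents down to level $0$.
By Lemma~\ref{lem:threads}, every chain eventually follows an infinite thread.
Two chains that follow the same one are equal, since a vertex determines its
ancestors. So for large $t$, taking values at level $t$ is a bijection from the
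chains to $I_t$.

Chains are closed under deleting and under repeating the last entry, as long as
the length stays between $1$ and $k$. Both operations commute with taking
values. A sequence $C'$ is a proper extension of $C$ iff deleting the last entry
of $C'$ gives $C$, and repeating the last entry of $C$ does not give $C'$. Thus
the bijection preserves proper extensions in both directions, and with them
stability. The claim follows from Proposition~\ref{prop:stable}. \qed
\end{proof}

\subsection{Judges for alternating automata and LTL formulas}

\begin{theorem}\label{thm:alt}
Every alternating parity automaton with $n$ states and colors in
$\{1,\dots,k\}$ whose language has $R$ residuals has an equivalent 2DPA with
$\Oh(R\cdot(k+1)^{4n+4})$ states.
\end{theorem}
\begin{proof}
For a residual $\rho$ let $Y_\rho=\{\win(z)\mid z\in\rho\}$. On input $v$, the
judge $M_\rho$ goes through the sets $X\subseteq Q$ by increasing cardinality,
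until it finds one that belongs to $\im(v)$ and is stable in $\im(v)$. It
accepts iff it finds one and $X\in f_v(Y_\rho)$.

Stability is evaluated by a depth-first search through proper extensions, in a
fixed order. The search leaves a sequence as soon as it has found a stable
extension, or has tried all of them. It needs no stack, since the current
sequence determines its prefixes and the extension to be tried next. Membership
in $\im(v)$ and in $f_v(Y_\rho)$ is tested by Lemma~\ref{lem:image}, which gives
the tested sequence back. So $M_\rho$ has $\Oh(N)$ states.

Let $v=w[i,j)$ be exact, with $i$ large enough for Lemma~\ref{lem:level}. Put
$u=w[0,i)$ and $\rho=(uv)^{-1}\lang(A)$. As $\im(v)=I_i$, the judge finds
$X=\win(w[i,\infty))$. If $w\in\lang(A)$, then $z=w[j,\infty)$ belongs to $\rho$
and $X=f_v(\win(z))$, so the judge accepts. Conversely, let $X=f_v(\win(z))$ for
some $z\in\rho$. By \eqref{eq:win} we have $\win(uvz)=f_u(X)=\win(w)$. Since
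$uvz$ is accepted, so is $w$. Now apply Theorem~\ref{thm:windows}. \qed
\end{proof}

An LTL formula $\varphi$ has an equivalent alternating B\"uchi automaton with
$\Oh(|\varphi|)$ states \cite{Var96}, and a B\"uchi condition is a parity
condition with colors $2$ and $3$. Hence:

\begin{theorem}\label{thm:ltl}
Every LTL formula $\varphi$ whose language has $R$ residuals has an equivalent
2DPA with $R\cdot2^{\Oh(|\varphi|)}$ states. If the language is
prefix-independent, $2^{\Oh(|\varphi|)}$ states suffice.
\end{theorem}

\begin{remark}
Suppose that the automaton also has one pebble, which it can put on the current
cell, recognize, and pick up again. Having found $X$, it can leave the pebble at
the left end of the window, compute $f_u(X)$ on its way to $\lend$, test whether
$q_0\in f_u(X)$, and return. The residual is then not needed. So with one pebble,
$2^{\Oh(|\varphi|)}$ states suffice for every LTL formula.
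\end{remark}

\subsection{Lower bounds}

Without a pebble, both factors in Theorem~\ref{thm:ltl} are needed. Like the
examples of \cite{KV05}, our formulas of size $\Oh(n)$ test membership in a set
of bit vectors:
\[
\varphi_n=\F\Big(a\wedge\bigwedge_{i=1}^n(p_i\leftrightarrow\G\F q_i)\Big),
\quad
\psi_n=\G\F\Big(\neg a\wedge\bigwedge_{i=1}^n\big(p_i\leftrightarrow(\neg a\U(a\wedge p_i))\big)\Big).
\]
The following is proved in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
Let $n\geq1$ and $h\geq2$.
\begin{enumerate}
\item The language of $\varphi_n$ has $R=2^{2^n}$ residuals, and every 2DPA for
it has at least $R-2$ states.
\item The language of $\psi_n$ is prefix-independent. Every 2DPA for it has
$\Omega(2^n/n)$ states, and every DPA has at least $2^{2^n}-1$ states.
\item Some alternating parity automaton with $2n+1$ states and $2h+1$ colors has
a prefix-independent language for which every 2DPA has
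$\Omega(h^{n-1}/(n^2\log h))$ states.
\end{enumerate}
\end{proposition}

\section{Conclusion}

A deterministic parity automaton that may reread its input does not need to
store an order of runs. Beyond the residual, it needs a polynomial number of
states for an LDBA, and a single exponential number for an LTL formula or an
alternating parity automaton. These are results about succinctness. They do not
directly give faster synthesis, since the usual product with a game arena
requires a one-way automaton. We have not tried to optimize the exponent $4$ in
Theorem~\ref{thm:ldba}. Also, Lemma~\ref{lem:residuals} counts only residuals
that remain distinguishable forever, and we leave open whether the upper bounds
can be stated in terms of such residuals alone.

\appendix

\section{Proof of Lemma \ref{lem:navigate}}\label{app:navigate}

We first show how to compare two siblings. The walk is an adaptation of the
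tree-outline construction of \cite{DFJL17}.

\begin{lemma}\label{lem:compare}
There is a program with $\Oh(N^2)$ memory values which, started at the level of
two distinct siblings $x,y$ with their states, decides whether $h(x)>h(y)$,
provided that one of the heights is finite. It stops at the same level with the
same two states.
\end{lemma}
\begin{proof}
Let $T_x$ and $T_y$ be the subtrees rooted at $x$ and $y$, where the roots have
depth $0$. Deleting all vertices of depth greater than $\min(h(x),h(y))+1$
changes neither the answer nor any step of the walk below. So we assume that both
trees are finite.

(Step 1: contours.)
Each vertex $z$ of either tree has two \emph{segments} $(z,\mathsf l)$ and
$(z,\mathsf r)$, the two sides of the edge to its parent. They have the depth of
$z$. A segment has a \emph{lower} end, at $z$, and an \emph{upper} end. If $z$ is
a leaf, we link the lower ends of its two segments. If $z$ has the children
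$z_1<\dots<z_r$, we link
\begin{itemize}
\item the lower end of $(z,\mathsf l)$ with the upper end of $(z_1,\mathsf l)$,
\item the upper end of $(z_i,\mathsf r)$ with the upper end of
$(z_{i+1},\mathsf l)$, for $i<r$,
\item the upper end of $(z_r,\mathsf r)$ with the lower end of $(z,\mathsf r)$.
\end{itemize}
By induction on the height, the segments of $T_x$ form one path from the upper
end of $(x,\mathsf l)$ to the upper end of $(x,\mathsf r)$. We call it the
\emph{contour} of $T_x$; likewise for $T_y$. A link is a \emph{turn} if it joins
two lower or two upper ends. A turn keeps the depth. Every other link joins a
lower end with an upper end that is deeper by one.

(Step 2: the walk.)
A \emph{pair} $(e,e')$ consists of an end in $T_x$ and an end in $T_y$ that have
the same depth and are both upper or both lower. The four pairs of upper ends of
depth $0$ are \emph{terminal}. We define two operations on pairs.
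\emph{Crossing} replaces both ends by the opposite ends of their segments.
\emph{Linking} is defined on the pairs that are not terminal. Writing $\bar e$
for the end linked to $e$, it maps $(e,e')$ to
\begin{itemize}
\item $(\bar e,e')$ if the link at $e$ is a turn,
\item $(e,\bar e')$ if the link at $e'$ is a turn and the link at $e$ is not,
\item $(\bar e,\bar e')$ if neither is a turn.
\end{itemize}
The result is a nonterminal pair that falls under the same case. So both
operations are involutions without fixed points. They define a finite multigraph
on the pairs, in which terminal pairs have degree one and all others degree two.
We start at the upper ends of $(x,\mathsf l)$ and $(y,\mathsf l)$, and alternate
crossing and linking. This walk follows a path, and so stops at a different
terminal pair.

(Step 3: the answer.)
Each component of the pair moves along its own contour. If $h(x)>h(y)$, the first
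component never reaches the segments of depth $h(x)$. These separate the two
ends of its contour, so it stops on $(x,\mathsf l)$.

If $h(x)\leq h(y)$, consider the turn at a leaf of $T_y$ of depth $h(y)$.
Whenever the second component is at one of its ends, the first is at a lower end
of depth $h(y)\geq h(x)$. It is then at a leaf, and its own turn takes
precedence. So the second component never passes this link, and stops on
$(y,\mathsf l)$. As the final pair differs from the initial one, the first
component stops on $(x,\mathsf r)$.

(Step 4: the program.)
The head stays at the level of the two current vertices. The memory holds their
states and a few bits. Each linking step is determined by one adjacent cell. The
trees are disjoint, so a pair of upper ends is terminal iff its vertices have the
same parent, which can also be read off one cell. At that moment the vertices are
$x$ and $y$ again. \qed
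\end{proof}

We can now prove Lemma~\ref{lem:navigate}. For part 1, a vertex without a parent
is not an heir. Otherwise, compare $x$ with each of its siblings in order. The
vertex with the smaller state is passed as the first argument, so that ties are
resolved as in the definition of heirs. One bit records which argument is $x$.

For part 2, all children of $x$ have finite height. Scan them in increasing
order, comparing the best child so far with the next one.

In both cases each comparison gives its arguments back, and these determine the
next comparison. So only a constant number of bits has to be stored in addition
to the memory of Lemma~\ref{lem:compare}. \qed

\section{Proof of Proposition \ref{prop:stable}}\label{app:stable}

For a chain $(Z_1,\dots,Z_c)$ put $Z_0=V$ and
\[
\Lo=Z_{c-1}\cap Z_c,\qquad\Hi=Z_{c-1}\cup Z_c,\qquad D=\Hi\setminus\Lo .
\]
So $(\Lo,\Hi)$ is $(Z_{c-1},Z_c)$ for even $c$ and $(Z_c,Z_{c-1})$ for odd $c$.
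The \emph{gap game} of the chain is the acceptance game, stopped as soon as the
play is outside $D$. Eve wins if it stops in $\Lo$, and Adam wins if it stops
outside $\Hi$. The \emph{owner} of the chain is Eve if $c$ is even, and Adam
otherwise. We use two consequences of \eqref{eq:chain}.
\begin{itemize}
\item[(i)] All positions of $D$ have color at least $c$. This is trivial for
$c=1$. For $c\geq2$, the sets $Z_{c-1}$ and $Z_c$ agree on the positions of
smaller color.
\item[(ii)] From every $x\in D$, the owner can avoid losing in the next move.
Indeed, by (i) we have $x\in Z_c$ iff $x\in\pre(Z_c)$. So $x\in\pre(\Hi)$ for
even $c$, and $x\notin\pre(\Lo)$ for odd $c$.
\end{itemize}

\begin{lemma}\label{lem:gap}
A chain is stable in the family of all chains iff its owner wins the gap game
from every position of $D$.
\end{lemma}
\begin{proof}
We use downward induction on $c$. A chain of length $k$ is stable, and its owner
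wins by (i) and (ii). Let $c<k$, and suppose first that $c$ is even.

``$\Leftarrow$'': Suppose that the chain has a stable proper extension by a set
$Z$. Then $\Lo\subseteq Z\subsetneq\Hi$. By induction, Adam wins the gap game of
the extension from the nonempty set $\Hi\setminus Z\subseteq D$. His strategy
avoids $Z$, and so it also wins the gap game of the given chain.

``$\Rightarrow$'': Suppose that the chain is stable. Modify its gap game so that
it also stops, with a win for Eve, at the positions of $D$ of color $c$. Let
$D'\subseteq D$ be the set of positions of $D$ from which Adam wins the modified
game, and let $Z=\Hi\setminus D'$. By determinacy, $Z$ is Eve's winning region in
the modified game. The sequence $(Z_1,\dots,Z_c,Z)$ is nested. We check
\eqref{eq:chain} for $e=c+1$.
\begin{itemize}
\item If $\col(x)\leq c$, then $x\notin D'$ by (i) and the modification. So
$x\in Z$ iff $x\in Z_c$ iff $x\in\pre(Z_{\col(x)})$.
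\item If $\col(x)>c$ and $x\in\Lo$, then $x\in Z$ and
$x\in\pre(\Lo)\subseteq\pre(Z)$.
\item If $\col(x)>c$ and $x\notin\Hi$, then $x\notin Z$ and
$x\notin\pre(\Hi)\supseteq\pre(Z)$.
\item If $\col(x)>c$ and $x\in D$, the modified game does not stop at $x$. So Eve
wins it from $x$ iff $x\in\pre(Z)$.
\end{itemize}
Hence the sequence is a chain. A winning strategy of Adam in the modified game
never enters $Z$, so he wins the gap game of this chain from all of $D'$. By
induction this chain is stable. It is therefore not a proper extension, and
$D'=\emptyset$.

Now Eve plays the gap game of the given chain as follows. She follows a winning
strategy for the modified game. At each position of color $c$ she uses (ii), and
then starts afresh. If color $c$ occurs infinitely often, she wins by (i).
Otherwise the play ends with a win for her, or eventually follows one winning
strategy forever.

For odd $c$, exchange the players: the positions of $D$ of color $c$ are won by
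Adam, $D'$ is the part of $D$ won by Eve, and $Z=\Lo\cup D'$. Again $Z$ is Eve's
winning region in the modified game and $\Lo\subseteq Z\subseteq\Hi$, so the four
cases are unchanged. For $c=1$ the third one does not occur. \qed
\end{proof}

Let $W$ be Eve's winning region in the acceptance game. Since $W=\pre(W)$, it is
a chain of length one. Adam wins from $V\setminus W$ without entering $W$, so $W$
is stable by Lemma~\ref{lem:gap}. Let $Z$ be any stable chain of length one. Then
Adam wins its gap game from all of $V\setminus Z$. As $\Hi=V$, he thereby wins
the acceptance game. Hence $W\subseteq Z$. \qed

\section{Proofs of Propositions \ref{prop:finite} and \ref{prop:lower}}\label{app:lower}

\paragraph{Proof of Proposition \ref{prop:finite}.}
Let $B$ be the 2DPA; none of its runs loops. A word $x$ belongs to $K$ iff $B$
accepts $(x\#)^\omega$. Call the cells with $\lend$ or $\#$ \emph{separators},
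and number them from $0$. A 2DFA simulates $B$ on $\lend x\rend$. It uses its
endmarkers as separators, and sweeps to the other end whenever $B$ passes to a
neighboring copy of $x$. It counts separators until $B$ first reaches number
$2m+1$.

At a separator other than number $0$, the state of $B$ determines its state at
the next visit to a separator, the displacement in $\{-1,0,1\}$, and the colors
seen in between. Since the last visit to separator $0$, these states have
followed a function on $m$ elements and have moved from separator $1$ to
separator $2m+1$. So they have entered a cycle of length at most $m$. Its total
displacement is positive, as otherwise the head would have advanced by at most
$m$. From now on the head never falls back by more than $m$ separators, and so
$B$ stays on this cycle. The 2DFA simulates $m$ further moves between separators,
and accepts iff the least color seen during them is even. It stores a state, a
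counter, a color and a few bits. \qed

\medskip
For Proposition~\ref{prop:lower} we count tables in the manner of Shepherdson
\cite{She59}.

\begin{lemma}\label{lem:tables}
Let $L$ be prefix-independent, and let $x_1,\dots,x_r$ be nonempty words. Suppose
that for all $i\neq j$ there is a word $y$ such that exactly one of
$(x_iy)^\omega$ and $(x_jy)^\omega$ is in $L$. If $L$ has a 2DPA with $m$ states,
then $(2m^2|\Sigma|+1)^{2m}\geq r$.
\end{lemma}
\begin{proof}
We may assume $r\geq2$, so that no run loops. The table of a word records, for
each side and state in which the head may enter it, either that the head never
leaves, or the side and state in which it leaves and the least color seen. At
most $m|\Sigma|$ colors can occur, so there are at most $(2m^2|\Sigma|+1)^{2m}$
tables. Suppose that $x_i$ and $x_j$ have the same table. Then the runs on
$(x_iy)^\omega$ and $(x_jy)^\omega$ split into corresponding finite pieces with
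equal least colors, and give the same verdict. \qed
\end{proof}

\paragraph{Proof of Proposition \ref{prop:lower}.}
Let $E$ be the set of the $2^n$ subsets of $\{p_1,\dots,p_n\}$.

(Part 1.) For a finite word $u$, let $T_u\subseteq E$ collect the valuations of
the $p_i$ at the positions of $u$ where $a$ holds. Then $uz\models\varphi_n$ iff
$z\models\varphi_n$ or $\{p_i\mid z\models\G\F q_i\}\in T_u$. So $T_u$ determines
the residual. Let $\Gamma$ be the set of letters without $a$. On $\Gamma^\omega$
only the second alternative can hold. It defines distinct prefix-independent
languages for distinct sets $T_u$, and these are nontrivial unless
$T_u\in\{\emptyset,E\}$. Thus $R=2^{2^n}$, and Lemma~\ref{lem:residuals} gives
the bound.

(Part 2.) A formula of the form $\G\F\chi$ is prefix-independent. For nonempty
$T\subseteq E$, let the word $x_T$ list the elements of $T$. For $X\in E$, the
word $(x_T\,(X\cup\{a\}))^\omega$ satisfies $\psi_n$ iff $X\in T$.
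Lemma~\ref{lem:tables} with $r=2^{2^n}-1$ and $|\Sigma|=2^{n+1}$ gives
$m=\Omega(2^n/n)$.

Now take a DPA for $\psi_n$. Let $s_0$ be its state after $\lend$, and write
$s\cdot\sigma$ for its transitions. Form a graph on the pairs $(s,T)$ with
$T\subsetneq E$. A letter $X\in E$ leads from $(s,T)$ to $(s\cdot X,T\cup\{X\})$
if $T\cup\{X\}\neq E$. A letter $\sigma=X\cup\{a\}$ leads to
$(s\cdot\sigma,\emptyset)$ if $X\notin T$. Let $C$ be a bottom strongly connected
component reachable from $(s_0,\emptyset)$. Every $T\subsetneq E$ occurs in $C$.
Consider a path from $(s_0,\emptyset)$ that takes every edge of $C$ infinitely
often. Its word has infinitely many $a$, and none of them repeats a valuation
read since the previous $a$. So it violates $\psi_n$.

Suppose that $(s,T)$ and $(s,T')$ lie in $C$ and $X\in T\setminus T'$. Build a
second word by repeating the following forever: take all edges of $C$, go to
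$(s,T)$, and continue with the edge that leaves $(s,T')$ on $X\cup\{a\}$. This
word satisfies $\psi_n$. But the DPA uses the same transitions infinitely often
on both words, a contradiction. So distinct sets $T$ occur in $C$ with distinct
states.

(Part 3.) Let $H=\{1,\dots,h\}^n$. The letters are an \emph{offer} $y$ and a
\emph{query} $\hat y$ for each $y\in H$. The states are $q_0$ and $q_i,q'_i$ for
$1\leq i\leq n$. On an offer $y$ we put
\[
\begin{array}{l@{\qquad}l}
\delta(q_0,y)=q_0\vee(q_1\wedge\dots\wedge q_n), & \col(q_0,y)=2h+1,\\
\delta(q_i,y)=q'_i, & \col(q_i,y)=2y_i,\\
\delta(q'_i,y)=q'_i, & \col(q'_i,y)=2h+1.
\end{array}
\]
On a query $\hat z$ every state moves to $q_0$. The color is $2z_i+1$ for $q'_i$,
and $1$ for the other states. Words with finitely many queries are rejected, and
after a query all plays are in $q_0$. So the language is prefix-independent.

For nonempty $T\subseteq H$, let $x_T$ list each offer of $T$ twice in a row. We
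claim that $(x_T\hat z)^\omega$ is accepted iff some $y\in T$ satisfies $y\leq z$
in all coordinates. If there is such a $y$, Eve leaves $q_0$ on its first copy.
The least color of each period is then some $2y_i$. Otherwise, in each period
either color $1$ occurs, or Eve leaves $q_0$ just before some offer $y\in T$. In
the latter case Adam chooses $i$ with $y_i>z_i$, and the least color of the
period is $2z_i+1$.

The vectors of $H$ with a given sum of coordinates form an antichain, and one of
these antichains has at least $h^{n-1}/n$ elements. By the claim, the words $x_T$
for its nonempty subsets $T$ satisfy the hypothesis of Lemma~\ref{lem:tables}. As
$|\Sigma|=2h^n$, we obtain $2m\log_2(4m^2h^n+1)\geq h^{n-1}/n-1$, and the bound
follows. \qed

\end{document}
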